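# A Short Proof of the Ancestor Theorem for Graphical Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical multi-agent MDP, each agent is directly affected only by its parents in a dependency graph. Dolgov and Durfee showed that a self-interested agent must, in general, base its actions on the states of itself and its ancestors, and needs no others. We give a short, complete proof of this theorem. Necessity is a three-sentence closure argument, and sufficiency is one application of the chain rule. The proof uses no value functions, and it covers cyclic graphs and all the optimization criteria of the original. We state two premises that the original argument uses informally and show that neither can be removed. We also construct, for every graph, a problem in which all ancestors are needed.

## 1. Introduction

When several agents share a Markov decision process [12], a policy may have to consult the state of every one of them, so its size can be exponential in their number. Dolgov and Durfee [5] asked how much of this cost disappears when interactions are local. Their main result (Proposition 3 of [5]), which we call the *ancestor theorem*, says that the minimal domain of a self-interested agent's policy consists of that agent and its ancestors.

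Their proof is a sketch. Necessity rests on a separate transitivity proposition, proved by contradiction. For sufficiency, they build two MDPs and assert that a non-stationary policy of the smaller one can reproduce the state distributions of the larger one at each time. That step is not proved. It calls for an argument like that of Derman and Strauch [4], and matching these distributions does not suffice for criteria that depend on whole trajectories. An induction over the graph finishes the sketch.

Sufficiency has well-known single-agent counterparts. Boutilier and Dearden [3] close a set of relevant variables under influence, and Zhang et al. [14] show that the causal ancestors of the reward form a model-irrelevance abstraction. Such abstractions preserve optimal discounted values [6, 7, 10], and this gives the shortest earlier route that we know. It goes through the Bellman equation, so it is tied to a particular criterion, and it does not show that a policy needs every ancestor. In games, the removal of irrelevant information has been studied by Milch and Koller [11], building on [8], and by Tang et al. [13].

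Our proof conditions the agent's action on the *whole history* of itself and its ancestors. There are then no distributions to match, because the chain rule is already the definition of a trajectory law in the smaller MDP. This removes the second MDP, the matching argument, the Bellman equation, and the induction over cycles. The conditioning device is classical. It is how Kuhn [9] passes from mixed to behavioral strategies, and the principle that irrelevant information can be ignored goes back to Blackwell [2]. Our necessity argument is a direct form of the transitivity idea of [5]. What we add is the short proof of the full theorem and the examples of Section 5.

One qualification is needed. The argument of [5] takes it as evident that a policy depends on the agent's parents, and its inductive step supposes that ancestors consult only their own ancestors. The second premise is automatic in acyclic graphs, but not on cycles. We keep both premises and state them explicitly, since the theorem is false if either is dropped (Observation 3).

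## 2. Preliminaries

This section fixes the model, which is that of [5], and our notation.

### 2.1. Markov Decision Processes

An MDP $\langle \mathcal S,\mathcal A,P,R\rangle$ has finite state and action sets, transition probabilities $P(x,a,y)$, and rewards $R(x)$. A general policy $\tau$ chooses action $a$ with probability $\tau(a\mid h)$ after history $h$. Write $h_t=(x_0,a_0,\dots,x_t)$. Given the initial state, the *trajectory law* of $\tau$ is defined by

$$
\Pr\big(h_{t+1}=(h,a,y)\big)=\Pr(h_t=h)\;\tau(a\mid h)\;P(x,a,y), \tag{1}
$$

where $x$ is the last state of $h$.

An agent's payoff may be any function of the law of its sequence of states, actions, and rewards. A policy is *optimal* if it maximizes the payoff, among general policies, from every initial state. As in [5, footnotes 2 and 3], we consider those criteria under which finite MDPs have stationary deterministic optimal policies. Expected discounted reward and average reward are the standard examples [12]. Policies are stationary and deterministic unless we call them general.

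### 2.2. Graphical Multi-Agent MDPs

Let $\mathcal M$ be a set of $n$ agents, where agent $m$ has a finite state set $\mathcal S_m$ and a finite action set $\mathcal A_m$. For $\mathcal Y\subseteq\mathcal M$, put $\mathcal S_{\mathcal Y}=\prod_{k\in\mathcal Y}\mathcal S_k$.

A *dependency graph* on $\mathcal M$ has directed edges of two kinds, transition edges and reward edges. In a *graphical multi-agent MDP* (graphical MMDP), the agents' next states are drawn independently, given the history and the current actions. In joint state $x$, agent $m$ moves to $y_m$ with probability $P_m(x,a_m,y_m)$ and receives $R_m(x)$. Here $P_m$ depends on $x$ only through the states of $m$ and its transition parents, and $R_m$ only through those of $m$ and its reward parents.

Let $\mathcal N_m^-$ be the set of parents of $m$ of either kind. Let $\mathcal E_m^-$ consist of $m$ and its ancestors, along paths that may mix the two kinds of edge. (Mixed paths are also needed for equation (2) of [5] to be defined.) Thus $\mathcal E_m^-$ is the smallest set that contains $m$ and the parents of each of its members. In particular, $k\in\mathcal E_m^-$ implies $\mathcal E_k^-\subseteq\mathcal E_m^-$.

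## 3. Minimal Domains

A policy $\pi_m:\mathcal S_{\mathcal M}\to\mathcal A_m$ *reads only* $\mathcal Y$ if it is a function of the states of the agents in $\mathcal Y$. A profile $\pi=(\pi_m)$ is an *equilibrium* if each $\pi_m$ is optimal for $m$, given the other policies. The next definition restates Definition 1 of [5].

**Definition 1** *Fix the policies of the agents other than $m$. A set $\mathcal Y$ is* sufficient *for $m$ if some optimal policy of $m$ reads only $\mathcal Y$. A* minimal domain *is a sufficient set with no sufficient proper subset.*

Every sufficient set contains a minimal domain. Hence a unique minimal domain lies inside every sufficient set.

### 3.1. Assumptions

An agent with constant rewards needs no information at all, so a lower bound must exclude degenerate problems. The conditions used for this in [5] concern the process generated by an equilibrium $\pi$.

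**Definition 2** *$\mathcal S_l$ is* Markov on *$\mathcal S_{\mathcal Y}$ if, for every initial distribution and time $t$, the states of $l$ after time $t$ are conditionally independent of the joint history through time $t$, given the state of $\mathcal Y$ at time $t$.*

**Assumption 1** (from [5]) *For every agent $m$ and every set of agents $\mathcal Y$:*

1. *$m$ has a unique minimal domain $\mathcal X_m$, and $\pi_m$ reads only $\mathcal X_m$;*
2. *$m\in\mathcal X_m$;*
3. *if $l\in\mathcal X_m$, then $\mathcal S_l$ is Markov on $\mathcal S_{\mathcal X_m}$;*
4. *$\mathcal S_m$ is Markov on $\mathcal S_{\mathcal Y}$ if and only if $\mathcal Y\supseteq\mathcal X_m$.*

The next condition is the premise from which the necessity proof in [5] starts.

**Assumption 2** *For every agent $m$, $\mathcal N_m^-\subseteq\mathcal X_m$.*

For a transition edge $k\to m$ that has any effect under $\pi$, this already follows from Assumption 1. Indeed, suppose $k\notin\mathcal X_m$, and start uniformly from two joint states that differ only at $k$. Agent $m$ takes the same action in both, and by Assumption 1.4 its next state has the same distribution in both. For reward edges there is no such implication.

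## 4. Maximizing Own Welfare

We now prove the ancestor theorem. We state it for one agent, and then show that its hypothesis holds for all agents in both settings of [5].

**Proposition 1** *Consider a graphical MMDP with any dependency graph, in which each agent maximizes its own payoff. Suppose that the policies of the agents in $\mathcal E_m^-\setminus\{m\}$ read only $\mathcal E_m^-$. Then $m$ has a policy that reads only $\mathcal E_m^-$ and is optimal whatever the agents outside $\mathcal E_m^-$ do. If, moreover, the agents' policies form an equilibrium satisfying Assumptions 1 and 2, then*

$$\mathcal X_m=\mathcal E_m^-.$$

**Proof:** *(1) Necessity.* If $l\in\mathcal X_m$, then $\mathcal S_l$ is Markov on $\mathcal S_{\mathcal X_m}$ by Assumption 1.3. Assumptions 2 and 1.4, applied to $l$, give $\mathcal N_l^-\subseteq\mathcal X_l\subseteq\mathcal X_m$. So $\mathcal X_m$ contains $m$ and the parents of each of its members, and hence contains $\mathcal E_m^-$.

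*(2) Sufficiency.* Let $x_t$ be the joint state of $\mathcal E_m^-$ and $a_t$ the action of $m$ at time $t$. The members of $\mathcal E_m^-$ have all their parents in $\mathcal E_m^-$, and all except $m$ act on $x_t$ alone. So $m$ receives $R_m(x_t)$, and, given everything up to and including the actions at time $t$, the probability that $x_{t+1}=y$ is

$$
P(x_t,a_t,y):=P_m(x_t,a_t,y_m)\prod_{k\in\mathcal E_m^-\setminus\{m\}}P_k\big(x_t,\pi_k(x_t),y_k\big). \tag{2}
$$

Let $\pi^*$ be a stationary deterministic optimal policy of the MDP $\Lambda=\langle\mathcal S_{\mathcal E_m^-},\mathcal A_m,P,R_m\rangle$.

Fix an initial joint state, and let $m$ and the agents outside $\mathcal E_m^-$ follow any general policies. With $h_t=(x_0,a_0,\dots,x_t)$, define

$$
\tau(a\mid h)=\Pr(a_t=a\mid h_t=h),
$$

choosing any distribution when $h$ has probability zero. This is a general policy of $\Lambda$. By the chain rule and (2), the histories $h_t$ satisfy (1), so they have the trajectory law of $\tau$ in $\Lambda$. Agent $m$ therefore earns the payoff of $\tau$ in $\Lambda$, which is at most that of $\pi^*$. It attains this bound by following $\pi^*$, since we can then take $\tau=\pi^*$.

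This proves the first claim, without Assumptions 1 and 2. In particular, $\mathcal E_m^-$ is sufficient, so Assumption 1.1 gives $\mathcal X_m\subseteq\mathcal E_m^-$. ■

Informally, agents outside $\mathcal E_m^-$ can reach $m$'s payoff only through $m$'s own choice of action. Watching them is just a way of randomizing with memory, which does not help in an MDP.

### 4.1. Acyclic Dependency Graphs

Without cycles, the hypothesis on the ancestors' policies is automatic.

**Observation 1** *If the graph is acyclic, there is an equilibrium in which each $\pi_m$ reads only $\mathcal E_m^-$. Every equilibrium satisfying Assumptions 1 and 2 has $\mathcal X_m=\mathcal E_m^-$ for all $m$.*

**Proof:** Take the agents in topological order. For the first claim, give each agent $m$ the policy supplied by Proposition 1. It remains optimal whatever later agents choose, since they lie outside $\mathcal E_m^-$. For the second claim, each ancestor $k$ of $m$ reads only $\mathcal X_k=\mathcal E_k^-\subseteq\mathcal E_m^-$ by induction, so Proposition 1 applies to $m$. ■

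### 4.2. Cyclic Dependency Graphs

With cycles, a stationary deterministic equilibrium need not exist. Dolgov and Durfee [5, Section 5.2] assume that the agents on each cycle can find one among themselves, given the policies passed down from upstream. This yields a profile of the following kind.

**Observation 2** *For any graph, suppose that each $\pi_m$ reads only $\mathcal E_m^-$, and that no agent gains, from any initial state, by switching to another such policy. Then $\pi$ is an equilibrium of the unrestricted problem. If it satisfies Assumptions 1 and 2, then $\mathcal X_m=\mathcal E_m^-$ for all $m$.*

**Proof:** Since $\mathcal E_k^-\subseteq\mathcal E_m^-$ for $k\in\mathcal E_m^-$, Proposition 1 applies to every agent at once. The optimal policy it supplies is one of the permitted switches, so $\pi_m$ is optimal too. The second claim is that of Proposition 1. ■

This completes the proof of the ancestor theorem.

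## 5. Role of the Assumptions

The results of this section are not needed for the proof above. The lower bound of [5] is meant to hold "in general," which requires that some problems satisfy the assumptions. We show that every graph carries such a problem. This also proves the worst-case lower bound unconditionally.

**Proposition 2** *For every dependency graph and discount factor $\gamma\in(0,1)$, some graphical MMDP with that graph has exactly one stationary deterministic equilibrium. In it, $\mathcal X_m=\mathcal E_m^-$ for all $m$, and Assumptions 1 and 2 hold.*

**Proof:** Each agent $m$ holds a fair coin $c_m$, tossed independently at every step. Its action is a vector $a_m\in\{0,1\}^{\mathcal E_m^-}$. For $k\in\mathcal E_m^-\setminus\{m\}$, let $p(k,m)$ be the agent just before $m$ on a chosen shortest path from $k$ to $m$. We will fine $m$ for breaking any of the rules

$$
a_m[m]=c_m,\qquad a_m[k]=a_{p(k,m)}[k]\quad\big(k\in\mathcal E_m^-\setminus\{m\}\big). \tag{3}
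$$

The state of $m$ is $(c_m,g_m,f_m)$, where $g_m$ stores its previous action and $f_m\in\{0,\dots,n\}$ is a fine. Let $D_m^P$ count the ancestors $k\ne m$ for which $p(k,m)$ is a transition parent of $m$ and $g_m[k]\ne g_{p(k,m)}[k]$. Define $D_m^R$ in the same way with reward parents. The next fine and the current reward are

$$
f_m'=\mathbf 1\{a_m[m]\ne c_m\}+D_m^P,\qquad R_m=-f_m-D_m^R .
$$

These respect the graph, and they use every edge, because $p(k,m)=k$ when $k$ is a parent of $m$.

The payoff of $m$ is a constant determined by the initial state, minus the expected sum of positive discounted charges, one for each violation of (3). Given the other agents' policies, exactly one action of $m$ obeys (3) in each joint state. Any state can be initial, so always taking that action is the only optimal policy. The equilibria are therefore the profiles that satisfy (3) in every state.

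By induction on the distance from $k$ to $m$, the unique such profile is $a_m[k]=c_k$. The sufficient sets for $m$ are thus exactly the supersets of $\mathcal E_m^-$. This gives $\mathcal X_m=\mathcal E_m^-$ and Assumptions 1.1, 1.2, and 2.

It remains to check Assumptions 1.3 and 1.4. The next state of $\mathcal X_m$ depends on the joint history only through the current state of $\mathcal X_m$. So $\mathcal S_l$ is Markov on $\mathcal S_{\mathcal Y}$ whenever $l\in\mathcal X_m\subseteq\mathcal Y$. Now suppose that $\mathcal Y$ omits some $k\in\mathcal X_m$. At a time $t\ge1$, the coin $c_k$ is independent of the rest of the joint state, and flipping it changes $a_m$. The next value of $g_m$ is then determined by the history but not by the state of $\mathcal Y$, so $\mathcal S_m$ is not Markov on $\mathcal S_{\mathcal Y}$. ■

A variant of this problem shows why the two premises must be stated. It uses an outside agent's coin as a correlating device, in the sense of Aumann [1].

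**Observation 3** *The equality $\mathcal X_m=\mathcal E_m^-$ in Proposition 1 can fail if either Assumption 2 or the hypothesis on the ancestors' policies is removed.*

**Proof:** Apply the construction above to three agents with no edges, so that each simply reports its own coin. Give agents 1 and 2 an extra action bit $b_m$, stored in $g_m$ with the rest of the action. Subtract 1 from both of their rewards whenever the two stored bits differ. The graph now has reward edges $1\to2$ and $2\to1$, and $\mathcal E_1^-=\{1,2\}$.

Let $F$ be any Boolean function of the current coins. Truthful reporting with $b_1=b_2=F$ is an equilibrium in which each agent's optimal policy is unique, since any other action incurs an avoidable charge.

- If $F=0$, then $\mathcal X_m=\{m\}$ for all $m$. The hypothesis on the ancestors holds, but $2\notin\mathcal X_1$.
- If $F=c_1\oplus c_2\oplus c_3$, then $\mathcal X_1=\mathcal X_2=\{1,2,3\}$ and $\mathcal X_3=\{3\}$. Assumption 2 holds, but $3\in\mathcal X_1\setminus\mathcal E_1^-$.

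In both cases Assumptions 1.1 and 1.2 hold, and the last paragraph of the preceding proof verifies Assumptions 1.3 and 1.4. ■

## 6. Conclusions

The ancestor theorem follows from the fact that $\mathcal E_m^-$ is the smallest set containing $m$ that is closed under taking parents. A minimal domain is closed in this sense, so it contains $\mathcal E_m^-$. Conversely, closure makes the states of $\mathcal E_m^-$ an MDP, and the chain rule turns any behavior of $m$ into a policy of that MDP with the same payoff. The argument does not depend on the form of the optimization criterion.

The bound is attained on every dependency graph. On cycles, it describes the equilibria that agents construct from their ancestors' information. It cannot be extended to all equilibria, because agents that influence each other may coordinate on an otherwise irrelevant signal.
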